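# Fixation in stochastic game learning without memory loss is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn from finite batches of observations can fixate at pure strategies, as finite populations do in evolution. We show that for logit learning (exponential weights) without memory loss, started from uniform play, no algorithm can tell when this happens. For every fixed learning rate and finite batch size, deciding whether a symmetric two-player game with integer payoffs fixates with probability one is $\Pi^0_2$-hard, and hence strictly harder than the halting problem. The fixation probability cannot be computed to within any error below $1/2$. We also study the time-to-fixation as a function of the batch size $N$. For every computable function $\varphi$ there is a game in which fixation is certain, but at all large $N$ takes at least $\varphi(N)$ updates with any prescribed probability below one. The games are specially constructed, have many strategies and contain payoff ties.

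## I. Introduction

Dynamical approaches to game theory ask where play ends up when strategies change over time. In evolution without mutation, part of the answer is always available. A finite population has finitely many states, and random drift takes it to one in which a single strategy remains. Learning has its own source of noise, since players observe sampled actions rather than mixed strategies [1].

Realpe-Gomez, Szczesny, Dall'Asta and Galla [2] asked when such learning fixates, and how long it takes. The role of the population size is played by the number $N$ of observations between updates. They found fixation times of order $\ln N$ in the Hawk-Dove game, and escape times that are logarithmic, algebraic or exponential in $N$, depending on the stability of a deterministic fixed point.

Rigorous results have followed. Strict equilibria are the only stable outcomes of a broad class of noisy learning rules [3,4]. In generic zero-sum games with a small learning rate, sampled exponential weights spends almost all of its time near pure profiles [5]. D'Andrea, Gensbittel and Renault [6] studied the case $N=1$. They proved almost sure fixation in strong coordination games and described the general convergence problem as essentially open.

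In this paper we address three questions for general games: (i) is there a criterion for fixation, (ii) can its probability at least be estimated, and (iii) how quickly can the fixation time grow with $N$? The first two have negative answers. The answer to the third is that it can exceed any computable function.

The closest earlier results concern deterministic dynamics. Andrade, Frongillo and Piliouras showed that replicator dynamics can approximate arbitrary flows and simulate Turing machines [7,8]. Hirota [9] constructed a game in which a basin of attraction of deterministic multiplicative weights has noncomputable probability. These models use exact expected payoffs, and noise often destroys such computational power [10,11]. In sampled learning, errors occur whenever a player changes strategy, and every finite sequence of actions has positive probability. A statement about probability one must cover all states that these errors can produce.

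Our construction uses a version of Shapley's cycle [12] as a clock. Numbers are stored as score differences and read as delays between strategy switches. They are amplified at every step, so that sampling errors become summable. Several ingredients are borrowed:

- computation by piecewise linear networks [13];
- the encoding of counter machines by walks whose steps depend on which coordinates vanish [14];
- machines that recover from arbitrary configurations [15].

Our complexity classification parallels that of almost sure termination for probabilistic programs [16].

Sec. II contains the definitions and results, and Sec. III the construction. In Sec. IV we analyse trajectories with bounded errors. Sec. V deals with certain fixation and Sec. VI with fixation times. The final section summarises our findings.

## II. Stochastic learning and fixation

### A. General definitions

Two players, $A$ and $B$, each have finitely many pure strategies. Player $i$ receives $u_i(s,s')$ for playing $s$ against $s'$. She keeps scores $q_{i,s}$, all initially zero, and in batch $t=0,1,\dots$ she draws $N$ independent *samples* from the mixed strategy

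$$x_{i,s}(t)=\frac{e^{\beta q_{i,s}(t)}}{\sum_{s'}e^{\beta q_{i,s'}(t)}}.\tag{1}$$

If her opponent's samples are $s^{(1)},\dots,s^{(N)}$, she then sets

$$q_{i,s}(t+1)=q_{i,s}(t)+\frac1N\sum_{n=1}^N u_i(s,s^{(n)}).\tag{2}$$

This is the model of [2] without memory loss, with time counted in batches. The *weight* of a set of samples is their number divided by $N$.

Learning *fixates* if $x(t)$ converges to a pure profile, and $P_N$ denotes the probability of this event. The fixation time $T$ is the first batch from which a single profile is played forever, with $T=\infty$ if there is none. We do not use the first approach to a pure profile, because trajectories may come close to one and leave again. An equilibrium is *strict* if each strategy is the unique best reply to the other.

We use two results of Lévy [17].

- *Zero-one law.* The conditional probability of an event, given the history up to time $t$, converges almost surely to the indicator of that event.
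- *Conditional Borel-Cantelli lemma.* Let $p_t$ be the conditional probability of an event in batch $t$. Almost surely, the events occur finitely often if $\sum p_t<\infty$. Otherwise their number up to time $t$ is asymptotic to $\sum_{t'\le t}p_{t'}$.

An action that trails the highest score by $K$ has probability at most $e^{-\beta K}$. In particular, an action whose deficit grows linearly is eventually never played.

### B. Results

A *loop program* is a program in which the number of repetitions of each loop is fixed on entering it. Such programs decide exactly the primitive recursive sets [18]. For a set $R=\{r_1<r_2<\dots\}$ of positive integers we put $r_m=\infty$ if $|R|<m$.

**Theorem 1.** *Given rational $\beta_0,\varepsilon>0$ and a loop program deciding $R$, one can compute a symmetric two-player game with integer payoffs that has the following properties for every $\beta\ge\beta_0$.*

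*For each finite $N$, almost surely either learning converges to a strict equilibrium and $T<\infty$, or it does not converge and $T=\infty$. Moreover:*

*(a) If $R$ is infinite, then $P_N=1$ for every $N$. If $R$ is finite, then $P_N<1$ for every $N$.*

*(b) $\mathbb P(T<r_1)\le\varepsilon$ for every $N$.*

*(c) $\mathbb P(T<r_m)\le\varepsilon$ with $m=\lceil\sqrt{\ln N}\,\rceil$, for all sufficiently large $N$.*

The class $\Pi^0_2$ consists of the properties of the form "for every $m$ there is an $n$ passing a computable test". A standard complete problem is whether a given Turing machine prints infinitely often [19].

**Corollary 2.** *Fix $\beta>0$, and consider symmetric two-player games with integer payoffs.*

*(i) For each $N$, deciding whether $P_N=1$ is $\Pi^0_2$-hard. If $\beta$ is rational, deciding whether learning converges almost surely to a strict equilibrium is $\Pi^0_2$-complete.*

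*(ii) For each $N$ and each $\delta<1/2$, no algorithm computes $P_N$ from the game to within $\delta$.*

*(iii) For every computable $\varphi:\mathbb N\to\mathbb N$ and every $\varepsilon>0$, there is a game with $P_N=1$ for all $N$ and $\mathbb P(T\ge\varphi(N))\ge1-\varepsilon$ for all large $N$.*

*(iv) Conversely, suppose that $\beta$ is rational and that, in a given game, learning converges almost surely to a strict equilibrium for every $N$. Then each quantile of $T$ of level below one is bounded by a computable function of $N$.*

The corollary is derived in the appendix. By (i), neither certain fixation nor its failure admits a sound and complete system of finite, mechanically checkable certificates.

## III. Construction of the game

### A. A counter machine

A table $D:\{\pm1\}^d\to\{-1,0,1\}^d$ defines the map

$$v\mapsto v+D(\operatorname{sgn}v)\qquad\text{on }(\mathbb Z+\tfrac12)^d.\tag{3}$$

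We declare some sign patterns to be *marked*.

**Lemma 1.** *From a loop program for $R$ one can compute $d$, $D$, the marked patterns and a point $v^0\in\{\pm\frac12\}^d$ with two properties. If $R$ is infinite, every orbit of (3) has a marked pattern infinitely often. The orbit $v^0,v^1,\dots$ has exactly $|R|$ terms with a marked pattern, and the $m$-th has index at least $r_m$.*

*Proof.* Take a counter machine that repeats the following pass forever. It increments a counter $k$, clears the other counters, tests whether $k\in R$ while preserving $k$, and executes a special instruction once if so. Every inner loop counts down a counter that its body does not alter. From any instruction and any counter values, the machine therefore reaches the start of a pass, and it then tests consecutive integers. By inserting idle instructions we ensure that no instruction is its own successor.

Use one coordinate per counter, equal to its value minus $\frac12$. Use one coordinate per instruction, equal to $\frac12$ for the current instruction and $-\frac12$ otherwise. Let $v^0$ describe the start of a pass with empty counters.

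If exactly one instruction coordinate is positive, $D$ executes that instruction, reading a counter as zero when its coordinate is negative. It also lowers the coordinate of the instruction by one and raises that of its successor by one. Such a pattern is marked if the instruction is the special one. All other patterns are marked and have $D=0$. The second property follows.

Now consider any orbit that always has exactly one positive instruction coordinate. A step can fail to follow the machine only if it raises a coordinate lying below $-\frac12$. This happens finitely often, since only positive coordinates are ever lowered. Every other orbit ends at a marked fixed point. This proves the first property. ∎

### B. Composite strategies

We first construct an asymmetric game. A strategy consists of a *clock action* $k$ and finitely many bits $b\in\{0,1\}$. The payoff against $s'$ has the additive form $c_k(s')+\sum_b b\,f_b(s')$. Scores then have the form $Q_k+\sum_b b\,y_b$, and (1) factorises. The clock action is drawn with probability proportional to $e^{\beta Q_k}$, and each bit is independently on with probability $1/(1+e^{-\beta y_b})$.

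We call $y_b$ the *field* of the bit. The game is specified by the *increments* $c_k(s')$ and $f_b(s')$, which (2) averages over the opponent's samples. We may also introduce auxiliary variables updated in this way, and use any linear combination of a player's variables as one of her fields.

To obtain a symmetric game we use the standard symmetrisation in which each player takes both roles and receives the sum of the two payoffs. By the same factorisation, learning then consists of two independent copies of the asymmetric process. The fixation probability is squared and $T$ is the maximum of two copies. It thus suffices to prove Theorem 1 for the asymmetric game.

Our payoffs will be multiples of $1/4$. Multiplying them by four makes them integers and is equivalent to increasing $\beta$.

### C. Definition of the game

The game depends on a large number $\rho$, the square of a multiple of eight. All conditions imposed on $\rho$ below are explicit in $d$, $\beta_0$ and $\varepsilon$, so a suitable value can be computed.

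**Clock.** Player $A$ has clock actions $0,2,4$ and player $B$ has $1,3,5$, read modulo six. Against clock action $k'$, the increment of $Q_k$ is $\pi(k-k')$, where

$$\pi(1)=1,\qquad\pi(-1)=0,\qquad\pi(3)=-10.$$

We say that a sample has an *open gate* if its clock action is $4$ (for $A$) or $1$ (for $B$). The *gap* is $g=Q_4-Q_2$ for $A$ and $g=Q_1-Q_5$ for $B$.

**Memory.** Each player has auxiliary variables $z=(z_0,z_1,\dots,z_d)$. For each linear form $\ell$ in the list

$$0,\quad z_0,\quad\pm z_j,\quad\pm4z_j,\quad z_0\pm3z_j\qquad(1\le j\le d)$$

she has a *memory bit* with field $\ell(z)-g$. The *pulse* $p[\ell_1,\dots,\ell_r]$ of a sample is one if its gate is open and the bits of all the listed forms are on. Otherwise it is zero. For a sign pattern $\sigma$, write $I_\sigma$ for the list $z_0,4\sigma_1z_1,\dots,4\sigma_dz_d$. A sample gives the opponent's memory the increments

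$$\Delta z_0=\tfrac{15}4\,p[z_0],\qquad\Delta z_j=\tfrac{15}4\big(p[z_j]-p[-z_j]\big)+\tfrac{17}4\sum_\sigma D_j(\sigma)\,p[I_\sigma].\tag{4}$$

The last sum is included only for samples of $B$.

**Hawk-Dove component.** Player $A$ has a bit $h_A$ whose field $y_A$ has increment $1-2h_B$. Player $B$ has two bits $h_B,h_B'$ whose common field $y_B$ has increment $1-2h_A$. Up to a factor of two in the payoffs, $h_A$ and $h_B$ play the Hawk-Dove game of [2].

**Latch and trigger.** The *alarm* of a sample of $B$ is

$$a=\sum_{j=1}^d p[z_0-3z_j,\,z_0+3z_j]+\sum_{\sigma\text{ marked}}p[I_\sigma,0].\tag{5}$$

Player $A$ has a *latch* bit $\lambda$, and player $B$ has a *trigger* bit $\theta$. Their fields have increments

$$\Delta y_\lambda=a+\theta-|h_B-h_B'|,\qquad\Delta y_\theta=4\lambda-3.\tag{6}$$

A sample with $\theta=1$ also adds $12$ to the increment of $Q_2$.

**Start bits.** Each player has $\rho$ start bits, whose fields have the constant increment $-\rho$. If any start bit is on in a sample, the increments of the opponent's clock scores, memory, and latch or trigger field are replaced by the following *loading values*:

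- $\rho$ for $Q_0$ and $Q_5$, and zero for the other clock scores;
- $\sqrt\rho\,(1,v^0)$ for the memory of $B$, and a quarter of this for the memory of $A$;
- $-1$ for $y_\lambda$ and $-\rho$ for $y_\theta$.

The ratios $z_j/z_0$ will follow (3). The alarm reports either an ambiguous sign or a marked pattern, and sufficiently many alarms switch on the trigger, which stops the clock. Note that $z_0$ never decreases, so $z_0\ge0$.

## IV. Dynamics with bounded errors

This section is deterministic, and we assume throughout it that no trigger or start bit is on. A sample *respects the tolerance* $K$ if its clock action trails by at most $K$ and, when its gate is open, each memory bit whose field exceeds $K$ in modulus agrees with the sign of that field.

### A. The clock

**Lemma 2.** *Let $\rho$ exceed an absolute constant, and let $K(t)=\ln^2(t+\rho)$. Suppose that at time zero the clock actions $k_0-1$ and $k_0$ lead their rivals by at least $\rho$, and that no clock action sampled at time $t$ trails by more than $K(t)$.*

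*Then time divides into stages $k=k_0,k_0+1,\dots$ as follows. Stage $k$ lasts $2\lceil L_k\rceil$ batches, where $L_k$ is the value of $Q_{k-1}-Q_{k+1}$ at its start. During this stage all clock actions other than $k$ and $k\pm1$ trail by more than $K(t)$. Moreover $L_{k+1}\ge5L_k$.*

*Proof.* Suppose that stage $k$ starts at time $t_k$, that $k-1$ and $k$ then lead by more than $K(t_k)$, and that $L=L_k\ge\max(\rho,t_k)$. This holds for $k=k_0$. Throughout the stage, $K(t)\le\ln^2(4L+2)\le L/20$.

During the first $\lceil0.9L\rceil$ batches only $k-1$ and $k$ are played. Indeed, $k+1$ still trails by at least $0.1L$, and the differences

$$Q_k-Q_{k-2},\qquad Q_k-Q_{k+2},\qquad Q_{k-1}-Q_{k+3}$$

grow by $1$, $11$ and $10$ per batch, faster than $K(t)$. They reach at least $0.9L$, $9.9L$ and $9L$.

At most $1.1L+2$ batches remain. While only $k$ and $k\pm1$ are played, the first and third differences keep growing, and the second falls by at most one per batch. All three therefore stay above $K(t)$.

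At the end of the stage, $k$ and $k+1$ lead by at least $0.9L$, and $L_{k+1}\ge8.8L-2\ge5L\ge t_{k+1}$. The induction continues. ∎

If $S$ is the largest initial difference between two clock scores of one player, then $L_k\le S+11t_k$. Thus the stage lengths also grow at most geometrically, and $\ln(t_k+\rho)=O(k-k_0+\ln S)$.

### B. Reading the memory

*Window* $n$ consists of stages $3n$, $3n+1$ and $3n+2$. Its *reader* is $B$ for even $n$ and $A$ for odd $n$. The other player uses only the clock actions $3n$ and $3n+2$ in this window, so her gate stays closed. The reader's memory is therefore constant, and we denote it by $z^n$.

The reader's gap is $g=Q_{3n+1}-Q_{3n-1}$. It starts at $-L_{3n}$, rises by exactly one per batch in stage $3n$, and rises by at least one per batch in the rest of the window.

**Lemma 3.** *Suppose that the samples in window $n$ respect a tolerance $K\ge1$. Let $\mu=\min_i\ell_i(z^n)$ and $\mu_+=\max(\mu,0)$. The total weight of the reader's pulses $p[\ell_1,\dots,\ell_r]$ is at most $\mu_++3K$. It is zero if $\mu<-2K$, and at least $\mu_+-3K$ if $\mu\le L_{3n}$.*

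*Proof.* An open gate requires $g\ge-K$, and the bits can then all be on only if $g\le\mu+K$. Conversely, in stage $3n$ every sample gives a pulse when $K<g<\mu-K$. Counting the batches in these two ranges proves the claims. ∎

### C. Simulation of the machine

Suppose that the samples in window $n$ respect a tolerance $K_n\ge1$, non-decreasing in $n$. We write $|\cdot|$ for the maximum norm. During window $n$ the other player's memory changes from $z^{n-1}$ to $z^{n+1}$. At most one list $I_\sigma$ has a positive minimum, so (4) and Lemma 3 give

$$|z^{n+1}|\le|z^{n-1}|+8|z^n|+O(K_n),\tag{7}$$

with a constant depending only on $d$.

Call window $n$ *regular* if $4|z^n|\le L_{3n}$ and, when $n$ is even, $|z_j^n|\ge z_0^n/4>0$ for all $j\ge1$. In a regular window Lemma 3 gives

$$z^{n+1}=z^{n-1}+\tfrac{15}4z^n+\tfrac{17}4z_0^nD^n+O(K_n).\tag{8}$$

Here $D^n=0$ for odd $n$, and $D^n=(0,D(\sigma^n))$ for even $n$, where $\sigma^n$ is the sign pattern of $(z_1^n,\dots,z_d^n)$. The zeroth component of (8) needs only the condition $4|z^n|\le L_{3n}$.

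To diagonalise (8), write $z^n=W^n+E^n$ with

$$W^n=\frac{16z^n+4z^{n-1}}{17},\qquad E^n=\frac{z^n-4z^{n-1}}{17}.$$

Then

$$W^{n+1}=4(W^n+z_0^nD^n)+O(K_n),\qquad E^{n+1}=\tfrac14(z_0^nD^n-E^n)+O(K_n).\tag{9}$$

In particular $W_0^{n+1}=4W_0^n+O(K_n)$, and $E_0^n=O(K_n)$ once its initial value has decayed.

Set $\delta_n=K_n/W_0^n$, $w^n=W^n/W_0^n$ and $e^n=E^n/W_0^n$. For small $\delta_n$ we obtain

$$\begin{aligned}w^{n+1}&=w^n+D^n+O\big((1+|w^n|)\delta_n\big),\\ e^{n+1}&=\tfrac1{16}(D^n-e^n)+O\big((1+|e^n|)\delta_n\big),\\ z^n/z_0^n&=(w^n+e^n)\big(1+O(\delta_n)\big).\end{aligned}\tag{10}$$

If $\delta_n$ decays geometrically, then $|w^n|=O(n)$, the errors are summable, and $\limsup|e^n|\le1/15$.

For a trajectory started from the loading values, we call window $2i$ *marked* if $v^i$ has a marked pattern.

**Lemma 4.** *Let $\rho$ be large in terms of $d$. Suppose that the clock and memories start from the loading values and that all samples respect $K(t)=\ln^2(t+\rho)$. Then alarms occur only in marked windows, and only through the term $p[I_{\sigma^n},0]$ of (5). Their total weight in the first $t$ batches is at most $t/4$.*

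*Proof.* Lemma 2 applies with $k_0=0$. It gives $L_{3n}\ge125^n\rho$, and we may take $K_n=O((n+\ln\rho)^2)$. For large $\rho$, induction in (7) gives $|z^n|\le10^n\sqrt\rho$, so $4|z^n|\le L_{3n}$.

Initially $W^0=\sqrt\rho\,(1,v^0)$ and $E^0=0$. The zeroth components of (9) give $W_0^n\ge3^n\sqrt\rho$. Hence $\sup_n2^n\delta_n\to0$ as $\rho\to\infty$.

Induction in (10) now shows that every window is regular and that

$$|w^n-(1,v^{\lceil n/2\rceil})|\le0.01,\qquad|e^n|\le\tfrac1{15}+0.01.$$

To close the induction, note that these bounds imply $|z_j^n|\ge0.4\,z_0^n$ for $j\ge1$, with the signs of $v^{\lceil n/2\rceil}$.

Every list in (5) other than $I_{\sigma^n},0$ then has minimum at most $-0.2\,z_0^n<-2K_n$. By Lemma 3 it gives no pulses. The remaining list contributes weight at most $3K_n$, and only in a marked window.

No gate opens in the first $0.9\rho$ batches. For larger $t$, only $O(\ln t)$ windows have begun, so the total weight of alarms is $O(\ln^3t)$. This is at most $t/4$ when $\rho$ is large. ∎

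The lemma also applies to finite sequences of samples, since these can be continued by choosing leading clock actions and letting the memory bits follow their fields.

## V. Fixation in stochastic learning

In this section $\beta>0$ and $N$ are fixed. All statements hold almost surely, and constants in asymptotic estimates may depend on the trajectory.

### A. The two possible outcomes

We first show that the Hawk-Dove component settles. If $y_A\ge-1$ and $y_B\le1$, the choice $h_A=1$, $h_B=h_B'=0$ is repeated forever with probability bounded away from zero, since both fields then move linearly in its favour. The same holds for the opposite choice if $y_A\le1$ and $y_B\ge-1$.

In all other states the fields are both above $1$ or both below $-1$. There $y_A$ has a drift of at least $\tanh(\beta/2)$ towards zero, and steps of size at most one. The process therefore returns to one of the first two cases. By the zero-one law, one of the two choices is eventually repeated forever.

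Start bits are on only finitely often. By (6), $y_\lambda$ is thus eventually non-decreasing, with changes in $\mathbb Z/N$. It either tends to infinity or is eventually constant.

Suppose that $y_\lambda\to\infty$. The law of large numbers for bounded martingale differences gives $y_\theta/t\to1$, so eventually $\theta=1$ in all samples. The increment of $Q_2$ then exceeds those of its rivals by at least one. Hence $A$ eventually plays only clock action $2$, and $B$ only clock action $3$.

Both gates are now closed. The memory fields have increments $11$ for $A$ and $-10$ for $B$, and every other field also has an eventually constant non-zero increment. Learning therefore converges to a strict equilibrium, and $T<\infty$.

Otherwise alarms, triggers and start bits all occur only finitely often. We denote this event by $\mathcal Q$.

### B. The clock starts from every state

Consider the clock in isolation, with increments $\pi$ only. Suppose that repeating a fixed pair of clock actions for some number of batches keeps both within a distance $H$ of the lead. Along this path, each difference between a played action and a rival changes by a constant non-zero integer. The probability of the path is therefore at least

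$$\prod_{i\ge0}\big(1+e^{\beta(H-i)}\big)^{-4N}>0,\tag{11}$$

regardless of its length.

Choose $\rho'$ large enough for Lemma 2 and such that $6N\sum_te^{-\beta\ln^2(t+\rho')}<1/2$. From an arbitrary state, take a leading action of each player. If the two differ by three, repeat them until one is overtaken. In either case we obtain adjacent actions $k-1,k$, each within $11$ of the lead.

Repeat this pair until $Q_{k+1}\ge Q_{k-1}$, and then for $\lceil\rho'\rceil+11$ further batches. The actions $k$ and $k+1$ now lead by at least $\rho'$. By (11), the probability of this sequence is bounded below independently of the initial state. With conditional probability at least $1/2$, the hypothesis of Lemma 2, with $\rho'$ in place of $\rho$, then holds forever.

By the zero-one law, the isolated clock eventually runs as in Lemma 2. From any fixed time onwards, the actual clock can be coupled to the isolated one until a trigger or start bit is on. Taking a countable union over these times, we find that on $\mathcal Q$ the actual clock eventually runs as in Lemma 2.

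In particular, on $\mathcal Q$ learning does not converge and $T=\infty$. This proves the first assertion of Theorem 1.

### C. Certain fixation for infinite R

We work on $\mathcal Q$, where $\ln t$ is of exact order $n$ in window $n$.

*The errors are small.* Consider samples that fail to respect the tolerance $\sqrt{\ln t}$. The clock actions excluded by Lemma 2, which include the gate of the player who is not reading, contribute a finite sum of conditional probabilities.

Every other failure involves the difference $Q_{k+1}-Q_{k-1}$ in stage $k$, or a memory field of the reader. Each of these moves monotonically by at least one per batch. Window $n$ therefore contributes $O(e^{-c\sqrt n})$ for some $c>0$. By the conditional Borel-Cantelli lemma there are finitely many failures, so Sec. IV applies for large $n$ with $K_n=O(\sqrt n)$.

Eq. (7) gives $|z^n|=O(10^n)$, whereas $L_{3n}$ grows at least like $125^n$. Thus $4|z^n|\le L_{3n}$ for large $n$.

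*The variable $z_0$ outgrows the errors.* Stage $3n$ contains a batch with $-1<g\le0$. In that batch the reader's gate is open with probability at least $e^{-\beta}/3$, and each bit with $\ell(z^n)\ge0$ is on with probability at least $1/2$. Since $z_0\ge0$, a pulse $p[z_0]$ has probability at least $e^{-\beta}/6$.

The conditional Borel-Cantelli lemma gives $z_0^n\ge c'n$ for large $n$, with $c'>0$. By (9) we then have $W_0^{n+1}\ge3W_0^n$ eventually, and $\delta_n$ decays geometrically.

*The memory follows an exact orbit.* There are no alarms for large $n$. Applying Lemma 3 to the first sum in (5) gives

$$z_0^n-3|z_j^n|\le3K_n\qquad(n\text{ even and large},\ j\ge1).$$

Hence $|z_j^n|/z_0^n\ge1/3-o(1)$ at even $n$, and all late windows are regular.

By (10), $w^n=\tilde w^n+o(1)$ for a sequence that satisfies $\tilde w^{n+1}=\tilde w^n+D^n$ exactly. Since $\limsup|e^n|\le1/15<1/3$, the coordinates $\tilde w_j^n$ are non-zero and have the signs $\sigma_j^n$ at large even $n$. At these $n$ the numbers $\lfloor\tilde w_j^n\rfloor+\frac12$ therefore form an orbit of (3) with patterns $\sigma^n$.

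If $R$ is infinite, Lemma 1 shows that infinitely many of these patterns are marked. In each such window, the batch with $-1<g\le0$ produces an alarm with conditional probability at least $2^{-d-2}e^{-\beta}/3$. There are then infinitely many alarms, contrary to the definition of $\mathcal Q$.

Thus $\mathbb P(\mathcal Q)=0$, which proves the first half of Theorem 1(a).

## VI. Fixation times

### A. Error estimates uniform in the batch size

Let $\beta\ge\beta_0$. A sample in batch $0$ is *faulty* if none of its start bits is on. A sample in batch $t\ge1$ is faulty if a start bit or the trigger is on, or if it fails to respect the tolerance $K(t-1)-1$, where $K(t)=\ln^2(t+\rho)$. Let $\tau$ be the first time $t\ge1$ at which $y_\lambda(t)>0$.

Apart from triggers, the expected total weight of faulty samples is at most

$$2^{1-\rho}+2\rho\sum_{t\ge1}e^{-\beta_0\rho t}+C\sum_{t\ge0}e^{-\beta_0(K(t)-1)},\tag{12}$$

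where $C$ depends only on $d$.

To control triggers, put $\gamma=\min(\beta_0,1/4)$. The trigger is on with probability at most $e^{\gamma y_\theta}$. For $1\le t<\tau$ the latch is on with probability at most $1/2$, and the increment of $y_\theta$ is at most $4\lambda-3$. By Jensen's inequality, one batch multiplies the conditional expectation of $e^{\gamma y_\theta}$ by at most

$$\kappa=\tfrac12(e^\gamma+e^{-3\gamma})<1.$$

Similarly $\mathbb E\,e^{\gamma y_\theta(1)}\le e^{-\gamma\rho}+2^{-\rho}e^\gamma$. The expected weight of triggers in the batches $1\le t<\tau$ is hence at most

$$\frac{e^{-\gamma\rho}+2^{-\rho}e^\gamma}{1-\kappa}.\tag{13}$$

Both (12) and (13) are $o(1/\rho)$ and independent of $N$.

The increments of clock differences, memory fields and $y_\lambda$ are bounded by $C'\rho$, with $C'\ge1$ depending only on $d$. Let $\mathcal G$ be the event that the faulty samples before $\tau$ have total weight at most $\eta=1/(2C'\rho)$. By Markov's inequality we can choose $\rho$ such that $\mathbb P(\mathcal G)\ge1-\varepsilon/2$ for all $N$.

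We now replace each faulty sample by a non-faulty one, and recompute the clock scores and memories from the corrected samples. While the weight of faults is at most $\eta$, this changes every clock difference and memory field by at most one. The corrected trajectory has the loading values at time $1$, and its later samples respect $K(t-1)$. Lemma 4 therefore applies to it. In the rest of this section, windows refer to the corrected trajectory.

Let $\mathsf A(t)$ be the total weight of alarms from non-faulty samples in batches $1,\dots,t$. Let $\mathsf B(t)$ be the weight of samples with $h_B\ne h_B'$ in these batches. The loading value of $y_\lambda$ is $-1$, and faults contribute an error of at most one. On $\mathcal G$, Eq. (6) thus gives

$$y_\lambda(t+1)\le\mathsf A(t)-\mathsf B(t)\qquad(0\le t<\tau).\tag{14}$$

Suppose that $\mathcal G$ holds and that $\tau$ does not occur before the $m$-th marked window. That window has index at least $2r_m$, and the corrected clock changes action in the preceding one. Since $\eta<1$, every batch contains uncorrected samples of both players, so $T\ge r_m$. If there is no $m$-th marked window, the assumption means that $\tau=\infty$, and then $T=\infty$.

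### B. Delayed fixation and failure to fixate

By Lemma 4, $\mathsf A(t)=0$ before the first marked window. On $\mathcal G$, Eq. (14) shows that $\tau$ cannot occur before that window. This proves Theorem 1(b).

Now let $R$ be finite and fix $N$. We prescribe the samples before a large time $t_1$, chosen beyond the last marked window. In batch $0$, all samples have a start bit on. In later batches they use a leading clock action, their memory bits are on exactly when the fields are positive, and the latch, trigger and start bits are off.

This prescription has positive probability and produces no faults. It also produces no alarms, since an open gate now requires $g\ge0$, whereas the bit of the form $0$ is on only if $g<0$.

After $t_1$, Lemma 4 excludes alarms until the first fault, so $y_\lambda$ remains negative until then. The probability of any later fault is at most $N$ times the sum of the tails of the two series in (12) and $e^{\gamma y_\theta(t_1)}/(1-\kappa)$. As $y_\theta(t_1)=-\rho-3(t_1-1)$, this bound is less than one for large $t_1$.

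With positive probability there is thus no fault at all, and the clock runs forever. This completes the proof of Theorem 1(a).

### C. Dependence on the batch size

We finally use the logarithmic escape time of the Hawk-Dove game, identified in [2]. Only a lower bound is needed, and we derive it directly.

The mean increment of $y_A$ is $-\tanh(\beta y_B/2)$, and its batch average has standard deviation at most $N^{-1/2}$. The same holds with the players exchanged. Iterating from $y_A=y_B=0$ gives

$$\mathbb E\max_{t'\le t}\big(|y_A(t')|+|y_B(t')|\big)\le2t\,e^{\beta t/2}N^{-1/2}.$$

At $t_N=\lfloor\ln N/(2\beta)\rfloor$ the right-hand side tends to zero. While $y_B$ is close to zero, the bits $h_B$ and $h_B'$ disagree with probability close to $1/2$. By Chebyshev's inequality and a union bound over batches, with probability tending to one,

$$\mathsf B(t)\ge\tfrac14\min(t,t_N)\qquad\text{for all }t.\tag{15}$$

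Next we bound $\mathsf A$. Stop the process at $\tau$, at the start of the $m$-th marked window, or as soon as the weight of faults exceeds $\eta$, whichever comes first.

A non-faulty alarm requires a marked window, an open gate, and the bit of the form $0$ to be on. The last two conditions together have probability at most

$$\min(1,e^{\beta g})\min(1,e^{-\beta g})=e^{-\beta|g|}.$$

Here $g$ is within one of the corrected gap, which rises by at least one per batch throughout the window. The stopped value of $\mathsf A$ therefore has expectation at most $2me^\beta/(1-e^{-\beta})$.

For $m=\lceil\sqrt{\ln N}\,\rceil$, Markov's inequality shows that this value is at most $t_N/4$ with probability tending to one. Lemma 4 also gives $\mathsf A(t)\le t/4$.

Together with (14) and (15), these bounds keep $y_\lambda\le0$ up to the $m$-th marked window, with probability at least $1-\varepsilon/2-o(1)$. This proves Theorem 1(c) and completes the proof of the theorem. ∎

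## VII. Conclusions

We have studied fixation under logit batch learning without memory loss, in symmetric two-player games started from uniform play. Our findings are as follows.

(i) Certain fixation is $\Pi^0_2$-hard at every learning rate and finite batch size. No algorithmic test, whether based on linear stability, equilibria or payoff orderings, can characterise it in all games.

(ii) The fixation probability admits no non-trivial algorithmic approximation.

(iii) When fixation is certain, its typical time can exceed any given computable function of the batch size. The logarithmic escape time of the Hawk-Dove game is enough to produce this behaviour, once it is coupled to the rest of the game.

These results mark a limit of the analogy with evolution. A finite population has finitely many states, whereas a finite batch leaves the scores unbounded, and they can store a computation despite the noise.

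Our games rely on exact relations between payoffs, including ties, and their number of strategies grows with the program. We have not shown undecidability for games without ties or for games of bounded size. These classes are natural places to look for an effective theory of fixation.

## Appendix: Proof of Corollary 2

Throughout, we apply Theorem 1 with a rational $\beta_0\le\beta$. Running a Turing machine for a given number of steps can be done by a loop program.

**Lower bounds.** For the hardness claims in (i), let $R$ be the set of steps at which a given Turing machine prints, and apply Theorem 1(a).

For (ii), let $R$ be the set of $k$ such that a given machine halts within $k$ steps. If it halts, then $R$ is infinite and $P_N=1$. Otherwise $R$ is empty, and Theorem 1(b) gives $P_N\le\varepsilon$. For $\varepsilon<1-2\delta$, an approximation within $\delta$ would solve the halting problem.

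For (iii), take a machine that, for $m=1,2,\dots$, computes $\max\{\varphi(N):N\le3^{m^2}\}$, waits that many steps, and prints. Let $R$ be its set of printing times. Then $R$ is infinite, and $r_m\ge\varphi(N)$ for $m=\lceil\sqrt{\ln N}\,\rceil$ and $N\ge2$. Parts (a) and (c) of Theorem 1 give the claim.

**Upper bounds.** Let $\beta$ be rational, and define

$$\psi(q)=\max_{s}\Big[1-\frac{N}{1-e^{-\beta}}\sum_i\sum_{s'\ne s_i}e^{-\beta(q_{i,s_i}-q_{i,s'})}\Big]_+.$$

The maximum is over strict equilibria $s$, and $\psi=0$ if there are none. While $s$ is played, each score difference in this formula grows by at least one per batch. By a union bound, a strict equilibrium is therefore played forever from state $q$ with probability at least $\psi(q)$. Also $\psi(q(t))\to1$ whenever learning converges to a strict equilibrium.

It follows that the probability of such convergence equals $\sup_t\mathbb E\,\psi(q(t))$, and that $\mathbb P(T\le t)\ge\mathbb E\,\psi(q(t))$. Each expectation is a finite sum that can be computed to any precision.

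Almost sure convergence to a strict equilibrium is thus equivalent to the statement that for every $m$ there is a $t$ with $\mathbb E\,\psi(q(t))>1-1/m$. This statement is in $\Pi^0_2$, which completes (i). When it holds for every $N$, a search for such a $t$ gives the computable bound in (iv). ∎

## References

[1] T. Galla, Intrinsic noise in game dynamical learning, Phys. Rev. Lett. 103, 198702 (2009).

[2] J. Realpe-Gomez, B. Szczesny, L. Dall'Asta and T. Galla, Fixation and escape times in stochastic game learning, arXiv:1102.0876.

[3] A. Giannou, E.-V. Vlatakis-Gkaragkounis and P. Mertikopoulos, Survival of the strictest: stable and unstable equilibria under regularized learning with partial information, COLT (2021).

[4] P.-L. Cauvin, D. Legacci and P. Mertikopoulos, The impact of uncertainty on regularized learning in games, arXiv:2506.13286.

[5] J. P. Bailey, S. G. Nagarajan and G. Piliouras, Stochastic multiplicative weights updates in zero-sum games, arXiv:2110.02134.

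[6] M. d'Andrea, F. Gensbittel and J. Renault, Games played by exponential weights algorithms, arXiv:2407.06676.

[7] G. P. Andrade, R. Frongillo and G. Piliouras, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405.

[8] G. P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, ACM EC (2023).

[9] D. Hirota, When basin probabilities become noncomputable in replicator dynamics, arXiv:2612.02944.

[10] W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, Neural Comput. 10, 1071 (1998).

[11] M. Braverman, A. Grigo and C. Rojas, Noise vs computational intractability in dynamics, ITCS (2012).

[12] L. S. Shapley, Some topics in two-person games, in *Advances in Game Theory* (Princeton University Press, 1964).

[13] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, J. Comput. Syst. Sci. 50, 132 (1995).

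[14] D. Gamarnik, On deciding stability of constrained homogeneous random walks and queueing systems, Math. Oper. Res. 27, 272 (2002).

[15] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, Theor. Comput. Sci. 255, 687 (2001).

[16] B. L. Kaminski and J.-P. Katoen, On the hardness of almost-sure termination, MFCS (2015).

[17] D. Williams, *Probability with Martingales* (Cambridge University Press, 1991), Secs. 12.15 and 14.2.

[18] A. R. Meyer and D. M. Ritchie, The complexity of loop programs, Proc. ACM National Conference (1967).

[19] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, 1967).
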